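# Loewner kernels as random bandwidths, and the convergence of Multiscale Local Polynomial refinement on equispaced grids

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Multiscale Local Polynomial Transform, the bandwidth plays the part of the scale. This paper asks what the kernel adds to that choice. It has two results, both for Loewner kernels. This class contains the uniform, triangular, Epanechnikov, biweight, triweight, cosine and truncated Gaussian kernels, but not the tricube.

First, on a finite design that is symmetric about the point of prediction, such a kernel is just a random bandwidth. In every degree, the weighted fit is a convex combination of unweighted fits of the same degree on nested windows.

Second, on infinite equispaced dyadic grids, the refinement converges uniformly for every degree and every summable sequence of bandwidths that are wide enough to define the fits. The limits are Hölder continuous, and the variance of white noise is not increased at any point.

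## 1 Introduction

The Multiscale Local Polynomial Transform [Jansen, 2013] predicts fine scale data by local polynomial smoothing of coarse scale data. Jansen and Amghar [2017] interpret its bandwidths as scales, to be selected level by level. They leave the kernel largely free, asking for symmetry, unimodality and decay. Their scaling functions arise from repeating the prediction on ever finer grids. This definition is formal, as no convergence is proved.

If the bandwidth is the scale, does the kernel do anything that a choice of scale cannot? In degree zero it does not. A symmetric unimodal kernel is a mixture of uniform kernels [Khinchin, 1938], so a weighted average is a plain average over a random window. In higher degrees, the kernel enters through the inverse of a moment matrix, and this argument breaks down. Its conclusion can fail too, as we shall see for the tricube kernel.

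Theorem 1 shows that, on symmetric designs, the conclusion holds in all degrees when $-\log K(\sqrt z)$ is an operator monotone function. On an equispaced grid, the predictions are then averages of Savitzky–Golay filters [Savitzky and Golay, 1964]. Theorem 2 uses this to prove that the scaling functions exist on such grids, for all degrees and all summable sequences of admissible bandwidths.

Convergence has been investigated for bandwidths proportional to the grid spacing. Deslauriers and Dubuc [1989] settled the narrowest window, where the fit interpolates. Dyn et al. [2015] introduced unweighted least squares schemes of arbitrary degree and proved convergence up to degree one. López-Ureña and Yáñez [2023] added kernel weights and analysed degrees up to three. Theorem 2 removes the restriction on the degree for six of the seven kernels in their list, the exception being the tricube, and it allows the relative bandwidth to vary with the level. It also proves the first part of Conjecture 8 in the preprint version of Dyn et al. [2015], on the variance of the limit.

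Our intermediate bounds belong to the older subject of stability under repeated smoothing. Greville [1966] proved that unweighted fits at a grid point, and related graduation formulas, amplify no frequency. Trench [1972] extended this to a class of correlated errors. Wilf [1964], Lorch and Szego [1966] and Trench [1967] treated the continuous analogue. For refinement we also need fits halfway between grid points, and a lower bound that stays away from $-1$. Closest in spirit to Theorem 1 is the work of Sidorenko and Riedel [2018], who determine which linear estimators are local polynomial fits and compare the estimators produced by different weightings. I am not aware of an earlier representation of the kind given in Theorem 1.

Section 2 fixes the notation and the class of kernels. Section 3 establishes the random bandwidth representation, and Section 4 applies it to the multiscale refinement. Section 5 reviews the results and their limits. Two lemmas are proved in the appendices.

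## 2 Local polynomial predictions on symmetric designs

### 2.1 The prediction weights

All kernels are even, positive on $(-1,1)$ and zero elsewhere, with $K(0)=1$. Fix an integer $m\ge0$ and a bandwidth $h$. We place the point of prediction at the origin and let $T$ be the finite set of covariates in $(-h,h)$. We assume that $T=-T$. The distinct values of $|t|$ in $T$ are $r_0<\dots<r_N$, where $N\ge m$.

The weighted least squares polynomial of degree at most $2m$ takes a value $\sum_t\ell_ty_t$ at the origin. By the normal equations, $\boldsymbol\ell$ is the only vector that satisfies

$$\ell_t=K(t/h)\,q(t^2),\qquad \sum_{t\in T}\ell_tf(t^2)=f(0),\tag{1}$$

for some polynomial $q$ and all polynomials $f$ of degree at most $m$. Odd powers are annihilated by symmetry. The fit of degree $2m+1$, when defined, therefore has the same weights. In the notation of Jansen and Amghar [2017], this covers the orders $\widetilde p=2m+1$ and $\widetilde p=2m+2$.

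For $m\le i\le N$, we write $\boldsymbol\ell^{(i)}$ for the weights of the *unweighted* fit on $\{t\in T:|t|\le r_i\}$, completed with zeros.

### 2.2 Loewner kernels

**Definition 1** *(Loewner kernel) A kernel $K$ is a Loewner kernel if there is a nonnegative measure $\tau$ such that*

$$-\log K(\sqrt z)=\int_{(-\infty,1]}\frac{z}{1-\lambda z}\,d\tau(\lambda),\qquad 0\le z<1.\tag{2}$$

A function on $[0,1)$ that is continuous and zero at the origin has the form (2) if and only if it extends analytically to the upper half plane with nonnegative imaginary part. By Loewner's theorem, this is equivalent to operator monotonicity [Donoghue, 1974].

Loewner kernels are nonincreasing in $|t|$, and the class is closed under products and positive powers. For $0<\alpha\le2$, the function $z^{\alpha/2}$ maps the upper half plane into itself. The class therefore contains

$$(1-|t|^\alpha)^\gamma\qquad\text{and}\qquad\exp(-\gamma|t|^\alpha),\qquad\gamma\ge0,$$

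restricted to $(-1,1)$. It also contains $1-t^2/c^2$ for $c\ge1$, and hence the cosine kernel

$$\cos(\pi t/2)=\prod_{k\ge1}\left(1-\frac{t^2}{(2k-1)^2}\right),$$

which is the one used in the data analysis of Jansen and Amghar [2017].

## 3 The kernel as a random bandwidth

**Theorem 1** *Let $K$ be a Loewner kernel. For every $m$, $h$ and symmetric design $T$ as in Section 2.1, there are probabilities $\pi_m,\dots,\pi_N$ such that*

$$\boldsymbol\ell=\sum_{i=m}^N\pi_i\,\boldsymbol\ell^{(i)}.\tag{3}$$

The probabilities do not depend on the responses. For instance, take $T=\{-2,\dots,2\}$, $h=3$, $m=1$ and the Epanechnikov kernel. The prediction is then the unweighted five-point fit with probability $25/27$, and the three-point fit with probability $2/27$.

For the proof, we merge $t$ with $-t$ and put $z_k=r_k^2/h^2$. Given positive masses $\mu=(\mu_0,\dots,\mu_N)$, let $L_i[\mu]$ be the vector with entries $\mu_kq(z_k)$ for $k\le i$ and zero for $k>i$. Here $q$ is the polynomial of degree at most $m$ determined by

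$$\sum_{k\le i}\mu_kq(z_k)f(z_k)=f(0)\qquad\text{whenever }\deg f\le m.\tag{4}$$

Write $\mathcal C_i[\mu]$ for the convex hull of $L_m[\mu],\dots,L_i[\mu]$. The key step is to multiply the masses by a decreasing linear fractional function. In the theory of orthogonal polynomials, this is a Christoffel step combined with a Geronimus step.

**Lemma 1** *Let $W_\kappa(z)=(1-\kappa z)/(1-\lambda z)$, where $\lambda\le\kappa$ and $\kappa z_i<1$. Then $L_i[W_\kappa\mu]\in\mathcal C_i[\mu]$.*

**Proof.** We use induction on $i$. For $i=m$, the fit interpolates and does not depend on the masses.

Let $i>m$. Fix $\lambda$ and let $\kappa$ run through $[\lambda,1/z_i]$. The masses $W_\kappa(z_k)\mu_k$ are positive for $k<i$. So (4) has a unique solution $q_\kappa$, continuous in $\kappa$, on the whole closed interval. For $k\le i$, the entries of $L_i[W_\kappa\mu]$ are

$$\frac{\mu_k\,g_\kappa(z_k)}{1-\lambda z_k},\qquad\text{where }g_\kappa(z)=(1-\kappa z)q_\kappa(z).$$

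In terms of $g_\kappa$, (4) is a system of $m+1$ linear equations that does not involve $\kappa$. The equations are independent, because on polynomials of degree at most $m$ their matrix is a positive definite Gram matrix. As $\deg g_\kappa\le m+1$, all $g_\kappa$ lie on one straight line.

Next we show that $\kappa\mapsto g_\kappa$ is injective. By (4), the nonzero polynomial $q_\kappa$ is orthogonal to all polynomials of degree below $m$ with respect to the masses $z_kW_\kappa(z_k)\mu_k$, $k\le i$. At least $m$ of these masses are positive. Hence $q_\kappa$ has degree exactly $m$, and its zeros lie in $[0,z_i]$. Take $\kappa<\kappa'$. If $\kappa=0$, then $g_\kappa$ and $g_{\kappa'}$ have different degrees. Otherwise $1/\kappa$ lies outside $[0,z_i]$, so it is a zero of $g_\kappa$ but not of $g_{\kappa'}$.

A continuous injection of an interval into a line is monotone. Therefore $L_i[W_\kappa\mu]$ lies on the segment between its values at $\kappa=\lambda$ and $\kappa=1/z_i$. The first of these is $L_i[\mu]$. The second is $L_{i-1}[W_{1/z_i}\mu]$, which belongs to $\mathcal C_{i-1}[\mu]$ by the induction hypothesis. □

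**Proof of Theorem 1.** Call a positive function $W$ on $\{z_0,\dots,z_N\}$ *mixing* if $L_i[W\mu]\in\mathcal C_i[\mu]$ for all $i$ and all positive $\mu$.

If $W_1$ and $W_2$ are mixing, then $L_i[W_1W_2\mu]\in\mathcal C_i[W_2\mu]\subset\mathcal C_i[\mu]$, so their product is mixing. A positive limit of mixing functions is mixing, since $L_i$ is continuous and $\mathcal C_i[\mu]$ is closed.

For $c\ge0$ and $\lambda\le1$, we have

$$\exp\left(-\frac{cz}{1-\lambda z}\right)=\lim_{n\to\infty}\left(\frac{1-(\lambda+c/n)z}{1-\lambda z}\right)^n.$$

As $z_N<1$, Lemma 1 applies to the fraction on the right for large $n$. The left side is thus mixing. By (2), on the finite set of the $z_k$, the function $K(\sqrt z)$ is a limit of finite products of such exponentials, and so it is mixing. Taking for $\mu_k$ the number of covariates with $|t|=r_k$ gives (3). □

**Remark 1** *Unimodality is not enough for (3).* Take $m=1$ and the integers as design. Let $D\boldsymbol\ell$ be the second divided difference of $\ell_t$, as a function of $t^2$, at $t=1,2,3$. It vanishes for all unweighted fits except the five-point fit, for which it is positive. So (3) implies $D\boldsymbol\ell\ge0$.

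For the tricube kernel $(1-|t|^3)^3$ and large $h$, (1) gives

$$\ell_t/\ell_0=1-B_ht^2-3|t|^3h^{-3}+\mathcal O(h^{-5}),\qquad t=1,2,3,$$

with $\ell_0>0$ and $B_h=\mathcal O(h^{-2})$. Since $|t|^3$ is strictly convex in $t^2$, we find $D\boldsymbol\ell<0$.

**Remark 2** *The symmetry of the design cannot be dropped.* Fit a line to $y=t^2$ on $\{-0.1,\,0.8,\,0.9\}$ and evaluate it at the origin. Unweighted fits on consecutive points give $0.08$, $-0.72$ and approximately $0.0811$. The Epanechnikov fit with $h=1$ gives approximately $0.0828$, which exceeds all three.

## 4 Multiscale refinement on equispaced grids

### 4.1 Frequency responses

From here on, the covariates at level $j\ge0$ are $x_{j,k}=2^{-j}k$, with $k\in\mathbb Z$. The relative bandwidth is $b_j=2^jh_j$. We call it *admissible* if $b_j>m+\frac12$, which is exactly the condition for all fits to be defined. The prediction is

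$$(\mathbf P_j\boldsymbol s)_r=\sum_t\ell_t\,s_{r/2+t},$$

where $\boldsymbol\ell$ is given by (1) with bandwidth $b_j$. The offsets $t$ lie in $\mathbb Z$ for even $r$, and in $\mathbb Z+\frac12$ for odd $r$. We denote the response $\sum_t\ell_t\cos(\theta t)$ by $E_j(\theta)$ in the even case and by $O_j(\theta)$ in the odd case. Both are even functions, and

$$E_j(\theta+2\pi)=E_j(\theta),\qquad O_j(\theta+2\pi)=-O_j(\theta).\tag{5}$$

By Theorem 1, any bound on the responses of unweighted fits carries over to all Loewner kernels.

**Lemma 2** *Let $H$ be the response of the unweighted fit of degree $2m$ at the centre of $M\ge2m+1$ points with unit spacing, where $M$ may be odd or even. Then $-1/\sqrt2\le H(\theta)\le1$ for $|\theta|\le\pi$.*

**Proof.** See Appendix A.

**Corollary 1** *For a Loewner kernel, any degree and any admissible bandwidth,*

$$-1/\sqrt2\le E_j(\theta)\le1,\qquad-1/\sqrt2\le O_j(\theta)\le1,\qquad|\theta|\le\pi.\tag{6}$$

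*Moreover, $\widetilde{\mathbf F}_j\mathbf P_j$ has norm at most one on $\ell^2(\mathbb Z)$ if $\widetilde{\mathbf F}_j$ is simple subsampling, or any prefilter with $\widetilde{\mathbf F}_j\widetilde{\mathbf F}_j^T=\mathbf I/2$.*

**Proof.** Theorem 1 and Lemma 2 give (6). With simple subsampling, $\widetilde{\mathbf F}_j\mathbf P_j$ is the convolution with response $E_j$. For an orthogonal prefilter, combine $\|\widetilde{\mathbf F}_j\|^2=\frac12$ with $\|\mathbf P_j\|^2=\max(E_j^2+O_j^2)\le2$. □

In this setting, therefore, the repeated refinement and decomposition discussed by Jansen and Amghar [2017, Section 2.3] cannot blow up.

Now define $a_j=(E_j+O_j)/2$, which has period $4\pi$. By (5), $a_j(\theta\pm2\pi)=(E_j(\theta)-O_j(\theta))/2$. The responses are real, and by (5) and (6) they are bounded by one on the whole line. Hence

$$|a_j(\theta)|+|a_j(\theta+2\pi)|=\max\big(|E_j(\theta)|,|O_j(\theta)|\big)\le1.\tag{7}$$

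The next lemma supplies estimates that are uniform in the bandwidth.

**Lemma 3** *For a Loewner kernel there is a constant $C_0$, depending only on $K$ and $m$, such that for every admissible $b_j$:*

1. *$1-E_j(\theta)$ and $1-O_j(\theta)$ lie in $[0,\,b_j^2\theta^2/2]$ for all real $\theta$;*
2. *$|E_j(\theta)-O_j(\theta)|\le C_0|\theta|^{2/3}$ for $|\theta|\le\pi$;*
3. *$\sum_t\ell_t^2\le C_0/b_j$ for both the even and the odd weights.*

**Proof.** See Appendix B.

### 4.2 The scaling functions

**Theorem 2** *Let $K$ be a Loewner kernel and $m\ge0$. There are constants $\beta>0$ and $C$, depending only on $K$ and $m$, with the following property. For every sequence of admissible bandwidths with $R=\sum_jh_j<\infty$, there is a continuous function $\varphi$, supported in $[-R,R]$, such that:*

1. *for all bounded $\boldsymbol s_0$, the refined values $\boldsymbol s_J=\mathbf P_{J-1}\cdots\mathbf P_0\boldsymbol s_0$ satisfy*
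$$\lim_{J\to\infty}\sup_k\Big|s_{J,k}-\sum_is_{0,i}\,\varphi(x_{J,k}-i)\Big|=0;$$
2. *$|\varphi(x)-\varphi(x')|\le C|x-x'|^\beta$ for all $x$ and $x'$;*
3. *$\sum_k\varphi(x-k)^2\le\min(1,C/b_0)$ for all $x$.*

The theorem includes every admissible constant $b_j$. It also includes bandwidths of the form $h_j\propto j2^{-j}$, which correspond to the heuristic choice of Jansen and Amghar [2017], starting from the first admissible level. Scaling functions at other levels follow by dilation. The limit reproduces polynomials of degree $2m+1$, because every step does.

The sum in part 3 is the variance at $x$ of the limit obtained from uncorrelated coefficients with unit variance. For the uniform kernel and constant $b_j$, its uniform decay as the window grows is the conjecture mentioned in the introduction.

The proof controls the $L^1$ norm of the Fourier transform, as Deslauriers and Dubuc [1989] did for nonnegative symbols. It treats (7) as the transition probabilities of a random walk over aliased frequencies, an idea due to Conze and Raugi [1990].

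**Proof.** *Step 1: Fourier representation.* Put

$$A_J(\omega)=\prod_{j<J}a_j(2^{-j}\omega),$$

which has period $2^{J+1}\pi$. The prediction $\mathbf P_j$ maps the sequence $e^{i\theta k}$ onto

$$a_j(\theta)e^{i\theta r/2}+a_j(\theta\pm2\pi)e^{i(\theta\pm2\pi)r/2}.$$

By induction, the refinement $\boldsymbol u_J$ of the unit impulse at the origin is

$$u_{J,k}=\frac1{2\pi}\int_{|\omega|\le2^J\pi}A_J(\omega)e^{i\omega x_{J,k}}\,d\omega.\tag{8}$$

Lemma 3 gives $|1-a_j(2^{-j}\omega)|\le h_j^2\omega^2/2$. So $A_J$ converges pointwise to a function $A$.

*Step 2: an integrable majorant.* Partition the frequencies into $I_{-1}=[-\pi,\pi]$ and the shells $I_l=\{2^l\pi<|\omega|\le2^{l+1}\pi\}$, $l\ge0$. Define $B=|A_{l+1}|$ on $I_l$, with $A_0=1$. By (7), $B$ dominates the modulus of the integrand in (8) for every $J$. Put

$$w_l=\frac1{2\pi}\int_{I_l}B(\omega)\,d\omega,$$

so that $w_{-1}=1$. Write $\epsilon_j=|E_j-O_j|/2$. Translating the two halves of $I_L$ by $\mp2^{L+1}\pi$ gives

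$$w_L=\frac1{2\pi}\int_{|\omega|\le2^L\pi}|A_L(\omega)|\,\epsilon_L(2^{-L}\omega)\,d\omega,\qquad L\ge0.\tag{9}$$

For $\omega\in I_l$ and $k\ge0$, set

$$e_k=\epsilon_{l+1+k}(2^{-l-1-k}\omega),\qquad p_k=e_k\prod_{i<k}(1-e_i).$$

By (7), $|a_j|\le1-\epsilon_j$. On $I_l$, for $l<L$, the integrand in (9) is therefore at most $B\,p_{L-l-1}$.

The argument in $e_k$ has modulus at most $2^{-k}\pi$. Hence (6) and Lemma 3 give

$$e_k\le\min\left(\frac{1+1/\sqrt2}{2},\;C_12^{-2k/3}\right),$$

with $C_1$ depending only on $K$ and $m$. Consequently

$$\sum_kp_k=1-\prod_k(1-e_k)\le1-2c,$$

where $c>0$ depends only on $C_1$. Choose $\beta\in(0,2/3)$ so small that

$$C_1\sum_{k\ge0}(2^{\beta(k+1)}-1)2^{-2k/3}\le c.$$

Since $p_k\le e_k$, we obtain $\sum_k2^{\beta(k+1)}p_k\le1-c$ for every $\omega$.

Now multiply (9) by $2^{\beta(L+1)}$ and sum over $0\le L\le J$. The finite sums $\Sigma_J=\sum_{L=-1}^J2^{\beta(L+1)}w_L$ satisfy $\Sigma_J\le1+(1-c)\Sigma_J$. Thus $\Sigma_J\le1/c$ for all $J$, and

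$$\frac1{2\pi}\int(1+|\omega|^\beta)B(\omega)\,d\omega\le\frac{1+\pi^\beta}{c}.\tag{10}$$

*Step 3: convergence.* Define $\varphi(x)=\frac1{2\pi}\int A(\omega)e^{i\omega x}d\omega$. Dominated convergence in (8) gives $\sup_k|u_{J,k}-\varphi(x_{J,k})|\to0$. Part 2 follows from (10) and $|e^{iy}-1|\le2|y|^\beta$.

Since $u_{J,k}=0$ for $|x_{J,k}|>R$, the support of $\varphi$ lies in $[-R,R]$. Each refined value involves at most $2R+1$ initial coefficients, so part 1 follows by linearity.

*Step 4: variance.* Put $S_J(\theta)=\sum_{l\bmod2^J}|A_J(\theta+2\pi l)|$. Pairing $l$ with $l+2^J$ and using (7) shows that $S_{J+1}\le S_J$. In the limit,

$$\sum_{l\in\mathbb Z}|A(\theta+2\pi l)|\le S_1(\theta)=\max\big(|E_0(\theta)|,|O_0(\theta)|\big).$$

The numbers $\varphi(x-k)$ are the Fourier coefficients of $\theta\mapsto\sum_lA(\theta+2\pi l)e^{i(\theta+2\pi l)x}$. By Parseval's identity,

$$\sum_k\varphi(x-k)^2\le\frac1{2\pi}\int_{-\pi}^\pi\max(E_0^2,O_0^2)\,d\theta.$$

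The right side is at most $1$ by (6), and at most $2C_0/b_0$ by Lemma 3. □

**Remark 3** *Some condition on the kernel is needed for convergence.* Take $m=1$ and $b_j=6.25$ at all levels. Choose a positive kernel whose weights on the integers are concentrated at $|t|=5$ and $|t|=6$. As the concentration increases, $\ell_6$ tends to $-25/22$. The outermost nonzero value of $\boldsymbol u_J$ is $\ell_6^J$, which is then unbounded.

## 5 Conclusions

### 5.1 Summary

For Loewner kernels on symmetric designs, choosing the kernel amounts to choosing a distribution of the scale. Any convex constraint that holds for all unweighted fits of a given degree is inherited by the weighted fit.

On infinite equispaced grids, this gives continuous, compactly supported scaling functions for every degree and every summable sequence of admissible bandwidths. The Hölder estimate is uniform over all such sequences. It therefore also applies when the bandwidths are selected from the data.

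### 5.2 Discussion

Definition 1 is sufficient for the random bandwidth representation, and Remark 1 shows that unimodality is not. The exact class of kernels with this property remains to be found. The failure of (3) for the tricube kernel does not imply divergence, and this paper does not decide whether Theorem 2 holds for all unimodal kernels.

Irregular grids and boundaries are also outside the scope of Theorem 2. In view of Remark 2, they call for a different argument.

## References

J.-P. Conze and A. Raugi. Fonctions harmoniques pour un opérateur de transition et applications. *Bull. Soc. Math. France*, 118:273–310, 1990.

G. Deslauriers and S. Dubuc. Symmetric iterative interpolation processes. *Constr. Approx.*, 5:49–68, 1989.

E. Diekema and T. H. Koornwinder. Differentiation by integration using orthogonal polynomials, a survey. *J. Approx. Theory*, 164:637–667, 2012.

W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

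N. Dyn, A. Heard, K. Hormann, and N. Sharon. Univariate subdivision schemes for noisy data with geometric applications. *Comput. Aided Geom. Design*, 37:85–104, 2015. Preprint version: arXiv:1307.2990.

Á. Elbert and A. Laforgia. Upper bounds for the zeros of ultraspherical polynomials. *J. Approx. Theory*, 61:88–97, 1990.

W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

T. N. E. Greville. On stability of linear smoothing formulas. *SIAM J. Numer. Anal.*, 3(1):157–170, 1966.

M. Jansen. Multiscale local polynomial smoothing in a lifted pyramid for non-equispaced data. *IEEE Trans. Signal Process.*, 61(3):545–555, 2013.

M. Jansen and M. Amghar. Multiscale local polynomial decompositions using bandwidths as scales. *Statistics and Computing*, 27(5):1383–1399, 2017.

A. Ya. Khinchin. On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.*, 2:1–7, 1938.

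S. López-Ureña and D. F. Yáñez. Subdivision schemes based on weighted local polynomial regression. A new technique for the convergence analysis. arXiv:2309.03500, 2023.

L. Lorch and P. Szego. A Bessel function inequality connected with stability of least square smoothing. *Proc. Amer. Math. Soc.*, 17:330–332, 1966.

A. Savitzky and M. J. E. Golay. Smoothing and differentiation of data by simplified least squares procedures. *Anal. Chem.*, 36:1627–1639, 1964.

A. Sidorenko and K. S. Riedel. Sufficient conditions for a linear estimator to be a local polynomial regression. arXiv:1803.06050, 2018.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

W. F. Trench. On the stability of midpoint smoothing with Legendre polynomials. *Proc. Amer. Math. Soc.*, 18:191–199, 1967.

W. F. Trench. Stability of a class of discrete minimum variance smoothing formulas. *SIAM J. Numer. Anal.*, 9:307–315, 1972.

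H. S. Wilf. The stability of smoothing by least squares. *Proc. Amer. Math. Soc.*, 15:933–937, 1964. Erratum, 17:542, 1966.

## A Proof of Lemma 2

Put $n=2m+1$. If $M=n$, then $H\equiv1$, so assume $M\ge n+1$. We use the variable $\vartheta=\theta/2$, write $\sigma=\sin\vartheta$, and let primes denote derivatives in $\vartheta$.

At $\vartheta=\pi/2$, the function $H$ has a critical point if $M$ is odd, and a zero if $M$ is even. As $H(0)=1$, it suffices to prove that $H^2\le\frac12$ at all critical points in $(0,\pi)$.

**A differential equation.** The link between these filters and classical orthogonal polynomials is well known; see Greville [1966] and Diekema and Koornwinder [2012]. Let $Q_j$ be the monic orthogonal polynomials on the $M$ centred nodes. They satisfy [Gautschi, 2004]

$$Q_{j+1}=tQ_j-\frac{j^2(M^2-j^2)}{4(4j^2-1)}Q_{j-1}.\tag{11}$$

The polynomial $t\ell_t$ has degree at most $n$ and is orthogonal to all lower degrees. It is therefore a multiple of $Q_n$.

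Write $\delta f(t)=f(t+\frac12)-f(t-\frac12)$. The operator $\mathcal Lf=\delta[(M^2/4-t^2)\delta f]$ is symmetric on the nodes and does not raise degrees. Comparing leading coefficients gives $\mathcal LQ_n=-n(n+1)Q_n$. Furthermore,

$$\mathcal Le^{2i\vartheta t}=-\sigma\,(M^2+\partial_\vartheta^2)\big(\sigma e^{2i\vartheta t}\big).$$

Multiply this identity by $t\ell_t$ and sum over the nodes. We find that $u=\sigma H'$ satisfies

$$u''+Vu=0,\qquad V=M^2-n(n+1)\sigma^{-2}.\tag{12}$$

The fit to $t^{n+1}$ is $t^{n+1}-Q_{n+1}(t)$, so $\sum_t\ell_tt^{n+1}=-Q_{n+1}(0)$. Using (11) in the Taylor expansion of $H$ yields, as $\vartheta\to0$,

$$u\sim-\gamma\vartheta^{n+1},\qquad\gamma=\frac1{n!}\prod_{j=1,3,\dots,n}\frac{j^2(M^2-j^2)}{4j^2-1}.\tag{13}$$

**An expression for $H$.** We have $(\sigma^k)''=k(k-1)\sigma^{k-2}-k^2\sigma^k$. Near the origin, (12) thus has a second solution $Y=\sum_{i\ge0}y_i\sigma^{2i-n}$, where

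$$y_0=1,\qquad\frac{y_{i+1}}{y_i}=\frac{M^2-(n-2i)^2}{(2i+2)(2n-2i-1)}.\tag{14}$$

The coefficients $y_0,\dots,y_n$ are positive. The truncation $\eta=\sum_{i\le m}y_i\sigma^{2i-n}$ satisfies $\eta''+V\eta=c/\sigma$, with

$$c=(M^2-1)y_m=\frac{n!!}{(n-1)!!\,(2n-1)!!}\prod_{j=1,3,\dots,n}(M^2-j^2)=(2n+1)\gamma.$$

It follows that $(\eta'u-\eta u')'=cH'$. By (13), $\eta'u-\eta u'$ tends to $(2n+1)\gamma=cH(0)$ at the origin. Hence

$$cH=\eta'u-\eta u'.\tag{15}$$

**A quadratic invariant.** As the square of a solution of (12), $Y^2$ is annihilated by Appell's operator $\mathcal Bf=f'''+4Vf'+2V'f$. With $v=\sigma^{-2}$,

$$\mathcal Bv^j=v'\Big[2(2j+1)\big(j(j+1)-n(n+1)\big)v^j+4j(M^2-j^2)v^{j-1}\Big].$$

The bracket contains only nonnegative powers of $v$ if $j\ge0$, and only negative powers if $j<0$. So the part of $Y^2$ with nonnegative powers of $v$,

$$\mathcal A=\sum_{i+k\le n}y_iy_k\,\sigma^{2i+2k-2n},$$

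satisfies $\mathcal B\mathcal A=0$ on $(0,\pi)$. The expression

$$\mathcal Au'^2-\mathcal A'uu'+\left(\tfrac12\mathcal A''+V\mathcal A\right)u^2$$

has derivative $\frac12u^2\mathcal B\mathcal A=0$. By (13), its limit at the origin is $(2n+1)^2\gamma^2=c^2$.

At a critical point of $H$ we have $u=0$, and so $\mathcal Au'^2=c^2$. Writing $\alpha_i=y_i\sigma^{2i}$, we obtain from (15)

$$H^2=\frac{\eta^2}{\mathcal A}=\frac{\sum_{i,k\le m}\alpha_i\alpha_k}{\sum_{i+k\le n}\alpha_i\alpha_k}.\tag{16}$$

**Location of the critical points.** We claim that $M\sigma\ge n+2$ at these points. A bound of this kind appears in Elbert and Laforgia [1990]; a short proof follows.

Put $\nu=n+1$. By (12) and (13), $u$ is a multiple of $\sigma^\nu G(\cos\vartheta)$, where $G$ is the Gegenbauer polynomial of degree $M-\nu$ and parameter $\nu$ [Szegő, 1975, Section 4.7]. Let dots denote derivatives in $x=\cos\vartheta$. At a zero of $G$, the Gegenbauer equation and its derivative give

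$$(1-x^2)\ddot G=(2\nu+1)x\dot G,$$

$$(1-x^2)\dddot G=(2\nu+3)x\ddot G-\big(M^2-(\nu+1)^2\big)\dot G.$$

Laguerre's inequality $g\ddot g\le\dot g^2$ holds for every polynomial $g$ with only real zeros. Applied to $G$ with the zero under consideration divided out, it gives $\dot G\dddot G\le\frac34\ddot G^2$. Substitution leads to

$$\tfrac14(2\nu+1)(2\nu+9)\,x^2\le\big(M^2-(\nu+1)^2\big)(1-x^2).$$

The left side is at least $(\nu+1)^2x^2$, which proves the claim.

**Conclusion.** At a critical point, (14) and the claim give, for $0\le i<n$,

$$\frac{\alpha_{i+1}}{\alpha_i}\ge\frac{(n+2)^2-(n-2i)^2}{(2i+2)(2n-2i-1)}=\frac{2n-2i+2}{2n-2i-1}>1.$$

Map each pair $(i,k)$ with $i,k\le m$ onto $(i,n-k)$ if $i\le k$, and onto $(n-i,k)$ otherwise. This map is injective. Each image has index sum at most $n$, has one index larger than $m$, and contributes a larger product than the original pair. The denominator in (16) is therefore at least twice the numerator. □

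## B Proof of Lemma 3

We omit the index $j$. Both responses are even, equal to one at the origin, of exponential type at most $b$, and bounded by one in modulus on the real line. Bernstein's inequality bounds their second derivatives by $b^2$, which proves part 1.

Put $\boldsymbol z(x)=(1,x^2,\dots,x^{2m})^T$. On either lattice,

$$\ell_t=\frac1bK(t/b)\,\boldsymbol z(0)^T\mathbf G_b^{-1}\boldsymbol z(t/b),\qquad\mathbf G_b=\frac1b\sum_tK(t/b)\,\boldsymbol z(t/b)\boldsymbol z(t/b)^T.$$

A Riemann sum with mesh $1/b$ differs from the integral by at most the total variation of the integrand divided by $b$. The kernel is unimodal and so has bounded variation. Hence $\mathbf G_b=\mathbf G+\mathcal O(1/b)$, where $\mathbf G=\int K\boldsymbol z\boldsymbol z^T$ is positive definite.

For $b$ above a threshold $b_*$, depending only on $K$ and $m$, we thus have $\ell_t=\mathcal O(1/b)$. This proves part 3 for those bandwidths. For $b\le b_*$, part 3 follows from Parseval's identity and (6).

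The function $K(x)\boldsymbol z(x)\cos(b\theta x)$ has total variation $\mathcal O(1+b|\theta|)$. For $b>b_*$, both responses therefore equal

$$\boldsymbol z(0)^T\mathbf G^{-1}\int K(x)\boldsymbol z(x)\cos(b\theta x)\,dx+\mathcal O(1/b+|\theta|).$$

Consequently $|E-O|=\mathcal O(1/b+|\theta|)$. The same estimate holds for $b\le b_*$, since $|E-O|\le2$. It gives part 2 when $b>|\theta|^{-2/3}$. When $b\le|\theta|^{-2/3}$, part 1 gives $|E-O|\le|\theta|^{2/3}/2$. □
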